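\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dBL}{d_{\textup{BL}}}
\newcommand{\dTV}{d_{\textup{TV}}}
\newcommand{\db}{\bar d}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Qualitative robustness of bootstrap inference for dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
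\maketitle

\begin{abstract}
The known theorems on qualitative robustness of the bootstrap concern the law of an unnormalised estimator, which is asymptotically a point mass. We treat the law of the normalised error, for dependent data and arbitrary contamination. The main theorem holds for every symmetric statistic and every normalisation, without any smoothness assumption: if the circular block bootstrap law is tight and qualitatively robust at an ergodic process, then it is asymptotically centred Gaussian, and if the block length tends to infinity, then it is asymptotically a point mass. We then determine when another bootstrap can be both valid and robust. On any class of absolutely regular processes or functions of i.i.d.\ sequences, this is possible if and only if the sampling laws are asymptotically continuous in Ornstein's distance. For a smooth parameter and the class of processes with $\alpha(k)\le a_k$, it is possible if and only if $\sum_k a_k<\infty$. The best attainable error under contamination of size $\delta$ then has order $\sum_k\min(\delta,a_k)$, and one resampling scheme attains it for all $\delta$ and all smooth statistics. If the mixing rate is known only up to a constant factor, no estimator of such a parameter has a valid and robust bootstrap at the rate $\sqrt n$.
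\end{abstract}

\textbf{AMS:} 60G10, 62G09, 62G35, 62M10

\section{Introduction}

A statistical procedure is qualitatively robust if rounding all observations, and replacing a small proportion of them, has little effect on the law of its output, however large the sample. \citet{Hampel} linked this property to continuity of the underlying functional. Versions for stochastic processes were developed by \citet{PG}, \citet{BFY}, \citet{Zaehle} and \citet{SH}, among others.

The bootstrap of \citet{Efron} is itself a statistical procedure, whose output is a probability measure. Its qualitative robustness was established for i.i.d.\ data by \citet{CR} and \citet{CSV}. \citet{Strohriegl} extended this to independent heterogeneous data, and to the block bootstrap of \citet{Kuensch} and \citet{LS} for $\alpha$-mixing data. She requires the contaminated process to be of the same type as the ideal one, and points out that unrestricted contamination had not been treated.

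All these theorems concern the bootstrap law of the estimator $S_n$ itself. For a consistent estimator this law collapses to a point. Standard errors and critical values are read from the bootstrap law of $r_n(S_n^*-S_n)$, where $r_n$ is chosen to prevent the collapse. We ask whether a bootstrap for dependent data can be valid and qualitatively robust at that scale, and obtain the following answers.

\begin{enumerate}
\item The block bootstrap with growing blocks cannot. Whatever the symmetric statistic and the rate, robustness forces its law to be degenerate. With bounded blocks, robustness forces it to be Gaussian (Theorem \ref{rigid}).
\item For arbitrary statistics there is a Hampel theorem with a converse. On a class of processes that is separable in Ornstein's distance, a valid and robust bootstrap exists exactly when the sampling laws are asymptotically continuous (Theorem \ref{hampel}).
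\item On the mixing classes of \citet{Strohriegl}, no estimator of a parameter with nonzero influence function has a valid and robust bootstrap at the rate $\sqrt n$ (Theorem \ref{nogo}).
\item A specified bound on the mixing coefficients removes the obstruction if and only if it is summable. A modified block bootstrap then withstands arbitrary contamination, with an error of optimal order (Theorem \ref{repair} and Corollary \ref{iff}).
\end{enumerate}

The closest earlier negative results are of three kinds. \citet{Singh} computed breakdown points of bootstrap quantiles, and \citet{CST} showed that for block methods they can be far smaller than that of the estimator. \citet{Poetscher} and \citet{Mueller} showed that estimation of a long-run variance is ill posed and fragile, which is the phenomenon behind the third answer. \citet{Mammen} and \citet{FS} derived asymptotic normality from bootstrap \emph{consistency}, for linear and for directionally differentiable statistics respectively. Theorem \ref{rigid} assumes neither consistency nor differentiability, so no variance formula is available for its proof. On the positive side, \citet{PvZ} relate consistency of resampling to equicontinuity for uncontaminated i.i.d.\ data, and \citet{OW} estimate a Bernoulli process in Ornstein's distance. Theorem \ref{hampel} draws on both ideas.

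Section \ref{main} gives the definitions. Section \ref{s1} treats the block bootstrap, Section \ref{s2} arbitrary bootstrap approximations, and Section \ref{s3} the robust scheme. The proofs are collected in Section \ref{proofs}.

\section{Qualitative robustness of normalised bootstrap laws}\label{main}

Let $(\sZ,d)$ be a complete separable metric space with $d\le1$. Write $\M(\cdot)$ for the Borel probability measures on a space, and $\dBL$ for the metric dual to the norm $\|f\|_{\rm BL}=\|f\|_\infty+\operatorname{Lip}(f)$. A process $(Z_i)$ is identified with its law $P$, and $P_n$ is the law of $W_n=(Z_1,\dots,Z_n)$. The empirical measure of $w\in\sZ^n$ is $\Pe_w$. For stationary $P$, let $\alpha_P(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(Z_i:i\le0)$ and $A'\in\sigma(Z_i:i\ge k)$, in the two-sided extension.

Contamination is measured by
\[
\varrho_n(w,w')=\frac1n\sum_{i=1}^n d(w_i,w_i'),\qquad
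\db_n(P_n,Q_n)=\inf\E\,\varrho_n(W,W'),
\]
with the infimum over couplings $W\sim P_n$, $W'\sim Q_n$. The metric
\[
d_n(w,w')=\inf\{\varepsilon>0:\#\{i:d(w_i,w'_i)\ge\varepsilon\}\le\varepsilon n\}
\]
of \citet{BFY} satisfies $d_n^2\le\varrho_n\le2d_n$. Hence $\db_n$ is equivalent, uniformly in $n$, to the bounded Lipschitz metric over $(\sZ^n,d_n)$ used by \citet{Strohriegl}.

For stationary processes, Ornstein's distance is $\db(P,Q)=\sup_n\db_n(P_n,Q_n)$. It equals the infimum of $\E\,d(Z_1,Z_1')$ over stationary couplings, and ergodic couplings suffice if $P$ and $Q$ are ergodic \citep{GNS}.

\begin{definition}\label{def}
Let $H$ be a complete separable metric space. A \emph{bootstrap approximation} is any sequence of measurable maps $B_n:\sZ^n\to\M(H)$. For a process $P$ put
\[
\Xi_n(\delta)=\sup\big\{\dBL\big(\sL_{P_n}(B_n),\sL_{Q_n}(B_n)\big):\ Q_n\in\M(\sZ^n),\ \db_n(P_n,Q_n)\le\delta\big\}.
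\]
The approximation is \emph{qualitatively robust} at $P$ if $\lim_{\delta\to0}\limsup_n\Xi_n(\delta)=0$. It \emph{tolerates the level} $(\delta_n)$ at $P$ if $\Xi_n(\delta_n)\to0$. Given target laws $J_n(P)\in\M(H)$, it is \emph{valid} at $P$ if $\E_P\,\dBL(B_n,J_n(P))\to0$.
\end{definition}

This is the robustness notion of \citet{Strohriegl}, with no restriction on the contaminated process. The typical target is the law of $r_n(S_n-S(P_1))$ under $P$. Define the asymptotic error under contamination by
\[
e_P(\delta)=\limsup_{n\to\infty}\ \sup_{\db_n(P_n,Q_n)\le\delta}\E_{Q_n}\dBL(B_n,J_n(P)).
\]
The function $\dBL(\cdot,J_n(P))$ has bounded Lipschitz norm at most $3$. Therefore $(B_n)$ is valid and robust at $P$ if and only if $e_P(\delta)\to0$ as $\delta\to0$.

\subsection{The block bootstrap with nonrandom block length}\label{s1}

We use the circular block bootstrap \citep{PR}. Read the indices of $w\in\sZ^n$ modulo $n$, draw blocks of $b$ consecutive entries with independent uniform starting points, concatenate them, and cut the result to length $n$. This gives the resample $w^*$. The case $b=1$ is Efron's bootstrap. An asterisk on a law or an expectation means that the data are held fixed.

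\begin{theorem}\label{rigid}
Let $P$ be stationary and ergodic, let $H$ be a separable Banach space, and let $T_n:\sZ^n\to H$ be measurable and symmetric. Let $b=b(n)=o(n)$ and
\[
B_n(w)=\sL^*\big(T_n(w^*)-T_n(w)\big).
\]
Assume that the mean measures $\E_PB_n$ form a tight sequence.
\begin{enumerate}
\item[(a)] If $(B_n)$ is qualitatively robust at $P$, then every subsequential limit in law of $B_n(W_n)$ is almost surely a centred Gaussian measure.
\item[(b)] If $(B_n)$ is qualitatively robust at $P$ and $b\to\infty$, then $B_n(W_n)$ converges in probability to the point mass at $0$.
\item[(c)] Let $\sZ$ be finite, $\sum_k\alpha_P(k)<\infty$ and $b=o(\sqrt n)$. Then the conclusion of (b) holds as soon as $(B_n)$ tolerates one level $\delta_n\le1$ with $b\delta_n\to\infty$.
\end{enumerate}
\end{theorem}

The theorem covers $T_n(w)=r_nS(\Pe_w)$ for every statistical operator $S$ and every rate $r_n$. Thus the robustness of the unnormalised block bootstrap cannot be extended to any scale at which its law is tight and nondegenerate, however robust the estimator may be. By (a), a bootstrap law with a non-Gaussian limit is not robust for any block length.

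\begin{remark}\label{stat}
If $P$ is i.i.d., then (a) and (b) remain true when robustness is required only against stationary, geometrically $\alpha$-mixing contaminated processes. Restricting the contamination to a mixing class as in \citet{Strohriegl} therefore does not avoid the conclusion.
\end{remark}

The positive results need a differentiability condition.

\begin{definition}\label{smooth}
An operator $S:\M(\sZ)\to\R$ is \emph{smooth} if there are a constant $C$, functions $\psi_\mu:\sZ\to\R$, and a bounded measurable map $\Phi$ from $\sZ$ to a separable Hilbert space such that, for all $\mu,\nu\in\M(\sZ)$,
\[
\|\psi_\mu\|_{\rm BL}\le C,\qquad \|\psi_\mu-\psi_\nu\|_\infty\le C\dBL(\mu,\nu),
\]
\[
\Big|S(\nu)-S(\mu)-\int\psi_\mu\,d(\nu-\mu)\Big|\le\Big\|\int\Phi\,d(\nu-\mu)\Big\|^2 .
\]
\end{definition}

For example, $S(\mu)=F(\int\Phi\,d\mu)$ is smooth if $\Phi$ is bounded and Lipschitz and $F$ has a Lipschitz gradient. This includes smooth functions of means and of kernel mean embeddings. The next result shows that the Gaussian case of Theorem \ref{rigid} occurs, and that the threshold $1/b$ in (c) is exact.

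\begin{proposition}\label{tol}
Let $S$ be smooth, $T_n(w)=\sqrt n\,S(\Pe_w)$ and $b=o(\sqrt n)$. At every process, the block bootstrap tolerates each level with $b\delta_n\to0$. If $b$ is bounded, it is qualitatively robust at every process.
\end{proposition}

\subsection{Arbitrary bootstrap approximations}\label{s2}

We now admit every method of estimating the target laws. Put
\[
D(P,Q)=\limsup_{n\to\infty}\dBL(J_n(P),J_n(Q)).
\]

\begin{theorem}\label{hampel}
Let $\sP$ be a $\db$-separable class of stationary ergodic processes, and let $J_n:\sP\to\M(H)$ be arbitrary maps. The following are equivalent.
\begin{enumerate}
\item[(i)] Some bootstrap approximation is valid and qualitatively robust at every $P\in\sP$.
\item[(ii)] For every $P\in\sP$, we have $D(P,Q)\to0$ as $\db(P,Q)\to0$ with $Q\in\sP$.
\end{enumerate}
In this case one can take $B_n=J_n(\hat P^{(n)})$ for a fitted process $\hat P^{(n)}\in\sP$. The separability assumption holds if each member of $\sP$ is absolutely regular or is a stationary function of an i.i.d.\ sequence.
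\end{theorem}

If $J_n(P)$ converges to a law $J(P)$ for each $P$, then (ii) says that $J$ is $\db$-continuous. No uniformity of that convergence is needed.

The next theorem applies to all estimators, including those that are not symmetric and those that are superefficient at some processes.

\begin{theorem}\label{nogo}
Let $\sP$ be a class of stationary processes and $P\in\sP$. Assume that there is a nonincreasing sequence $(a_k)$ with $\sum_k a_k=\infty$ such that, for each $m$, the class $\sP$ contains all stationary $Q$ with
\begin{equation}\label{rich}
\alpha_Q(k)\le\alpha_P(k)+a_k1_{\{k<m\}},\qquad k\ge1 .
\end{equation}
Let $S:\M(\sZ)\to\R$, and assume that for some $R\in\M(\sZ)$ the function $t\mapsto S((1-t)P_1+tR)$ is continuously differentiable near $0$, with nonzero derivative at $0$. Let $S_n:\sZ^n\to\R$ be any estimators such that the laws
\[
J_n(Q)=\sL_Q\big(\sqrt n\,(S_n-S(Q_1))\big)
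\]
are tight for $Q=P$. Then no bootstrap approximation is valid on $\sP$ and qualitatively robust at $P$, even if only contaminated processes from $\sP$ are admitted.
\end{theorem}

With $a_k\equiv1$, the assumption on $\sP$ holds at every member of any class defined by the asymptotic behaviour of $\alpha(k)$. This covers both classes in Section 2.2 of \citet{Strohriegl}, the geometrically mixing processes, and the finitely dependent ones.

\subsection{A valid and robust block bootstrap for $\alpha$-mixing processes}\label{s3}

Let $1=a_0\ge a_1\ge\dots\ge0$ with $a_1>0$, and let $\sP(a)$ consist of all stationary processes with $\alpha_P(k)\le a_k$ for $k\ge1$. Suppose that $\sum_ka_k<\infty$ and put
\[
\omega(\delta)=\sum_{k\ge0}\min(\delta,a_k),\qquad \beta(b)=\sum_{k\ge1}\min(k/b,1)\,a_k .
\]
Then $\omega(\delta)\to0$ as $\delta\to0$, and $\beta(b)\to0$ as $b\to\infty$. The dependence in a sample $y\in\sZ^n$ is measured by the circular autocovariances
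\[
\gamma_k(y,f)=\frac1n\sum_{t=1}^nf(y_t)f(y_{t+k})-\Big(\int f\,d\Pe_y\Big)^2,\qquad
\theta_k(y)=\sup_{\|f\|_{\rm BL}\le1}|\gamma_k(y,f)| .
\]
Given the observed sample $w$, choose a corrected sample $\hat y\in\sZ^n$ and a block length $1\le\hat b\le n^{1/3}$ that minimise, up to $1/n$, the penalty
\begin{equation}\label{pen}
\Pi_w(y,b)=\omega(\varrho_n(w,y))+\sum_{k=1}^{b-1}\big(\theta_k(y)-4a_k\big)_++\beta(b).
\end{equation}
Since the penalty is continuous, the choice can be made measurably from a countable dense set. Now apply the circular block bootstrap with block length $\hat b$ to $\hat y$, and set
\begin{equation}\label{scheme}
B_n(w)=\sL^*\big(\sqrt n\,(S(\Pe_{\hat y^*})-S(\Pe_{\hat y}))\big).
\end{equation}
The resampling scheme depends neither on $S$ nor on the amount of contamination. For smooth $S$ write
\[
J_n(P)=\sL_P\big(\sqrt n\,(S(\Pe_{W_n})-S(P_1))\big),\qquad
\sigma^2(P)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\psi_{P_1}(Z_0),\psi_{P_1}(Z_k)\big).
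\]

\begin{theorem}\label{repair}
Let $S$ be smooth and $\sum_ka_k<\infty$. There is a constant $C$, depending only on $S$, for which the following hold.
\begin{enumerate}
\item[(a)] The approximation \eqref{scheme} is valid and qualitatively robust at every $P\in\sP(a)$. If $\sigma(P)>0$, then $e_P(\delta)\le C\omega(\delta)/\sigma(P)$ for all $\delta$.
\item[(b)] If one keeps $\hat y=w$ and minimises \eqref{pen} only over $b$, then (a) holds with $\inf_b\{b\delta+\beta(b)\}$ in place of $\omega(\delta)$.
\item[(c)] Let $P$ be i.i.d.\ with $\sigma(P)>0$. There is $c>0$, depending only on $\sigma(P)$, such that every bootstrap approximation that is valid on $\sP(a)$ has $e_P(\delta)\ge c\min(1,\omega(\delta))$ for $\delta\le a_1$.
\end{enumerate}
\end{theorem}

For $a_k=k^{-r}$ with $r>1$ the optimal error has order $\delta^{1-1/r}$, and for geometric bounds it has order $\delta\log(1/\delta)$. By (c), this error is dictated by the class on which validity is demanded, even when the data happen to be independent.

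Part (b) shows that a data-dependent block length achieves what Theorem \ref{rigid} excludes for nonrandom ones. Its error is of optimal order when $1<r<2$. We make no claim that \eqref{pen} can be minimised efficiently over all $y$.

\begin{corollary}\label{iff}
Let $S$ be smooth with $\operatorname{Var}_\mu(\psi_\mu)>0$ for some $\mu$, and let $(a_k)$ be as above but not necessarily summable. A bootstrap approximation that is valid and qualitatively robust throughout $\sP(a)$ exists if and only if $\sum_ka_k<\infty$.
\end{corollary}

\section{Proofs}\label{proofs}

Constants $C$ may change from line to line. We write $\dTV$ for the total variation distance between the laws of two random variables.

\subsection{Proofs of Section \ref{s1}}

Rounding reduces Theorem \ref{rigid} to a finite alphabet, where a symmetric statistic is a function of the letter counts. Robustness then makes the complex exponential of the statistic an approximate eigenfunction of the resampling step. For long blocks, a small contamination makes one step look like two, so the eigenvalue must equal its square. For bounded blocks we use a property of the heat semigroup that is uniform in the dimension. This uniformity is needed because the alphabet grows as the rounding becomes finer.

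Let $A=\{0,\dots,p\}$ with $p\ge1$. For $w\in A^n$ let $N(w)\in\mathbb Z^A$ be the vector of letter counts and put $\Delta(w)=N(w^*)-N(w)$. This is a sum of $\ell=\lfloor n/b\rfloor$ i.i.d.\ centred vectors and one further independent centred vector from the cut block, each of norm at most $2b$. It takes values in the lattice $\Lambda=\{c\in\mathbb Z^A:\sum_ac_a=0\}$, which has the basis $v_a=e_a-e_{a-1}$, $1\le a\le p$.

For $s_n\to\infty$, call a $\Lambda$-valued sequence $(\Delta_n)$ \emph{$s_n$-regular} if
\[
\dTV(\Delta_n,\Delta_n+c)\le C|c|/s_n+o(1)\quad\text{uniformly in }c\in\Lambda .
\]
Adding an independent $\Lambda$-valued vector preserves regularity.

\begin{lemma}\label{llt}
(i) Suppose that for each $1\le a\le p$ the word $w_n$ contains $k_n\to\infty$ disjoint copies of the string $(a-1)^ba^b$. Then $\Delta(w_n)$ is $b\sqrt{k_n}$-regular.

(ii) If $(\Delta_n)$ and $(\Delta_n')$ are $s_n$-regular, and $\Delta_n/s_n$ and $\Delta_n'/s_n$ have the same limit law, then $\dTV(\Delta_n,\Delta_n')\to0$.
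\end{lemma}

\textbf{Proof:} (i) Fix $a$, and call a full block special if it lies inside one of the $k_n$ copies. The number $m$ of special blocks in the resample is binomial with mean $\ell k_n(b+1)/n\ge k_n/2$. So $m\ge k_n/4$ with probability tending to one. Condition on which blocks are special and on all the other blocks. Then $\Delta(w_n)$ is a constant plus $(U_1+\dots+U_m)v_a$, where the $U_i$ are independent and uniform on $\{0,\dots,b\}$. The law of this sum is unimodal, with largest atom at most $C/(b\sqrt m)$; see \citet{MR}. A shift by $j$ therefore changes it by at most $C|j|/(b\sqrt m)$ in total variation. Add these bounds over the basis directions.

(ii) Let $V_n$ be independent and uniform on a lattice cube at the origin with side $\lceil\eta s_n\rceil$. Adding $V_n$ changes either law by at most $C\eta+o(1)$. Couple the two sequences so that $|\Delta_n-\Delta_n'|/s_n\to0$ in probability. Then
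\[
\dTV(\Delta_n+V_n,\Delta'_n+V_n)\le\E\min\{1,C|\Delta_n-\Delta_n'|/(\eta s_n)\}\to0 .
\]
Finally let $\eta\to0$.\eop

Let $U_\delta(y)$ be the set of words in $A^n$ that differ from $y$ in at most $\delta n$ places, and put
\[
\osc_\delta\varphi(y)=\max_{w\in U_\delta(y)}|\varphi(w)-\varphi(y)|.
\]
Fix a strictly positive probability vector $\pi$ on $A$ and an integer $M\ge2/\min_a\pi_a$. Divide the positions into consecutive \emph{segments} of length $Mb$. Let $F_t(y)$ be the vector of letter frequencies in the block starting at $t$, and let $G_i(y)$ be that in the $i$-th segment.

\begin{lemma}\label{long}
Let $b\to\infty$, let $\delta=\delta_n\le1$ satisfy $\delta n/b\to\infty$, and put $k=\lfloor\delta n/(4Mb)\rfloor$. Let $y=y_n\in A^n$ satisfy
\begin{equation}\label{typ}
\frac1{\delta n}\sum_{t=1}^n|F_t(y)-\pi|^2\to0,\qquad\frac1k\sum_{i=1}^{2k}|G_i(y)-\pi|\to0 .
\end{equation}
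Let $h=h_n:A^n\to\mathbb C$ be symmetric with $|h|=1$, and put $\varphi(w)=\E^*h(w^*)\overline{h(w)}$. Then
\[
|\varphi(y)-\varphi(y)^2|\le3\osc_\delta\varphi(y)+o(1).
\]
\end{lemma}

\textbf{Proof:} For $j=1,2$, obtain $y^{(j)}$ from $y$ by sorting each of the first $jk$ segments in increasing order. This affects only the first $\delta n/2$ positions and preserves $N(y)$.

Put $s=\sqrt{\delta nb}$, and call $c\in\Lambda$ admissible if $|c|\le s(\delta n/b)^{1/4}$. This bound is $o(\delta n)$. By \eqref{typ}, for large $n$ each letter $a$ occurs at least $\pi_an/4$ times in the second half of $y$. For admissible $c$ we can thus change $o(\delta n)$ letters in the second half of $y^{(1)}$ to get a word $y^c$ with $N(y^c)=N(y)+c$. For large $n$ all these words belong to $U_\delta(y)$.

We compute the second moment matrix of $F_t(y^{(j)})-\pi$ for uniform $t$. Blocks outside the sorted region contribute $o(\delta)$ by \eqref{typ}. Blocks across its two ends contribute $O(b/n)=o(\delta)$. By the second condition in \eqref{typ}, the sorted region differs in $o(\delta n)$ places from $jk$ repetitions of one sorted segment with run lengths $M\pi_ab+O(1)$. A change of $o(\delta n)$ letters alters the matrix by $o(\delta)$. Passing to the limit in the Riemann sum over one period, the matrix is therefore $\delta(j\Sigma+o(1))$, where $\Sigma$ depends only on $\pi$ and $M$. For $y^c$ it is $\delta(\Sigma+o(1))$.

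In each case the mean of $F_t-\pi$ has squared norm $o(\delta)$, by \eqref{typ} and Jensen's inequality. So the covariance matrices have the same expansions. Since $b=o(s)$, Lindeberg's theorem gives
\[
\Delta(y^{(j)})/s\Rightarrow\mathcal N(0,j\Sigma),\qquad \Delta(y^{c})/s\Rightarrow\mathcal N(0,\Sigma)
\]
along every sequence of admissible $c$.

For large $n$, at least $k/2$ of the first $k$ segments contain every letter at least $b$ times. As $b\sqrt k\asymp s$, all the sequences above are $s$-regular by Lemma \ref{llt}(i). Let $\Delta,\Delta'$ be independent copies of $\Delta(y^{(1)})$. Lemma \ref{llt}(ii) yields
\begin{equation}\label{two}
\dTV(\Delta(y^{(2)}),\Delta+\Delta')\to0,\qquad\max_{c\text{ admissible}}\dTV(\Delta(y^c),\Delta')\to0 .
\end{equation}

Write $g(c)$ for the value of $h(w)\overline{h(y)}$ on words with $N(w)=N(y)+c$, and put $g(c)=1$ if there is no such word. By \eqref{two}, $\E g(c+\Delta')=g(c)\varphi(y^c)+o(1)$ uniformly in admissible $c$. Moreover, $\Delta$ is admissible with probability tending to one. Hence
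\[
\varphi(y^{(2)})=\E g(\Delta+\Delta')+o(1)=\E\big[g(\Delta)\varphi(y^\Delta);\ \Delta\text{ admissible}\big]+o(1),
\]
while $\E g(\Delta)=\varphi(y^{(1)})$. Replacing $\varphi(y^{(2)})$, $\varphi(y^\Delta)$ and $\varphi(y^{(1)})$ by $\varphi(y)$ costs at most $3\osc_\delta\varphi(y)$.\eop

For complex numbers $\varphi_1,\varphi_2$ of modulus at most one, put
\[
\Psi(\varphi_1,\varphi_2)=\big|\varphi_1-|\varphi_1|\big|+|\varphi_1|\,|\varphi_2-\varphi_1^4| .
\]

\begin{lemma}\label{heat}
For every $\varepsilon>0$ there is $\eta>0$ such that in every dimension $p$ there is a radius $r$ with the following property. Let $G$ be standard normal in $\R^p$, and let $h:\R^p\to\mathbb C$ be measurable with $|h|=1$. If
\[
|\E h^j(z+G)-\varphi_jh^j(z)|\le\eta\qquad\text{for }|z|\le r,\ j=1,2,
\]
then $\Psi(\varphi_1,\varphi_2)\le\varepsilon$.
\end{lemma}

\textbf{Proof:} Otherwise there is a sequence of counterexamples with $\eta\to0$, $\varphi_j\to\lambda_j$ and $\Psi(\lambda_1,\lambda_2)\ge\varepsilon$, in which $r$ may be chosen arbitrarily large in terms of $p$. Let $X$ be uniform on the ball $K$ of radius $r$ and independent of $G$. Choose the radii so that $\dTV(X,X+\sqrt tG)\to0$ for each fixed $t$.

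Let $\Gamma_tf(z)=\E f(z+\sqrt tG)$. By the choice of radii, $\Gamma_t(h^j1_K)-1_K\Gamma_th^j$ has norm $o(|K|^{1/2})$ in $L^2(\R^p)$. The unit vectors $f_j=|K|^{-1/2}h^j1_K$ thus satisfy $\|\Gamma_1f_j-\lambda_jf_j\|_2\to0$. The operator $\Gamma_1$ is self-adjoint with spectrum $[0,1]$, and $\Gamma_t=\Gamma_1^t$. By the spectral theorem, $\lambda_j\in[0,1]$ and
\begin{equation}\label{spec}
\E|\Gamma_th^j(X)-\lambda_j^th^j(X)|^2\to0\qquad(t>0).
\end{equation}
For $|\zeta|=1$ we have $|\zeta-1|^4=6-8\operatorname{Re}\zeta+2\operatorname{Re}\zeta^2$. Therefore
\[
\E|h(X+\sqrt tG)-h(X)|^4\to6-8\lambda_1^t+2\lambda_2^t .
\]

The function $g=\Gamma_1h$ is $1$-Lipschitz, because its derivative in a unit direction $e$ is $\E[h(z+G)\langle G,e\rangle]$. Gaussian concentration gives $\E|g(z+\sqrt tG)-\Gamma_tg(z)|^4\le Ct^2$ with an absolute constant. By \eqref{spec} and boundedness, $g-\lambda_1h$ tends to zero in fourth mean at $X$ and at $X+\sqrt tG$. The same holds for $\Gamma_tg-\lambda_1^{1+t}h$ at $X$. It follows that
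\[
0\le\lambda_1^4(6-8\lambda_1^t+2\lambda_2^t)\le8Ct^2+8(\lambda_1-\lambda_1^{1+t})^4=O(t^2)\qquad(t\to0).
\]
If $\lambda_1>0$, then the terms of order zero and one in $t$ give $\lambda_2>0$ and $\log\lambda_2=4\log\lambda_1$. In every case $\Psi(\lambda_1,\lambda_2)=0$, which is a contradiction.\eop

\textbf{Proof of Theorem \ref{rigid}:} Fix $u$ in the dual of $H$ and put
\[
h=e^{iu(T_n)},\qquad \varphi_j(w)=\int e^{iju}\,dB_n(w)=\E^*h^j(w^*)\overline{h^j(w)},\qquad j=1,2.
\]
The real and imaginary parts of $\varphi_j$, and also $|\varphi_1-\varphi_1^2|$ and $\Psi(\varphi_1,\varphi_2)$, are fixed bounded Lipschitz functions of $B_n(w)$. Assume robustness and let $\varepsilon>0$. There is $\delta\le1$ such that, for large $n$, the mean of each of these functions changes by at most $\varepsilon$ when $P_n$ is replaced by a law within $\db_n$-distance $2\delta$.

Choose a measurable map $q$ from $\sZ$ to a finite subset $A$ such that $\E d(Z_1,q(Z_1))\le\delta$ and $\pi_a=P(q(Z_1)=a)>0$ for all $a\in A$. Let $Y=(q(Z_1),\dots,q(Z_n))$. If $A$ is a singleton, then $\varphi_j(Y)=1$ and the bounds below are trivial, so assume that it is not.

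Any word selected from $U_\delta(Y)$ has a law within $2\delta$ of $P_n$. Select in turn the words that maximise and minimise the real and imaginary parts of $\varphi_j$. This gives
\begin{equation}\label{res}
\E\osc_\delta\varphi_j(Y)\le4\varepsilon .
\end{equation}
This passage from robustness to resistance follows \citet{BFY}.

\emph{Part (b).} By the ergodic theorem, both expressions in \eqref{typ}, evaluated at $Y$, tend to zero in mean. So they tend to zero uniformly on suitable sets of words whose probabilities tend to one. Apply Lemma \ref{long} to the worst word in each of these sets. With \eqref{res} we get
\[
\limsup_n\E|\varphi_1-\varphi_1^2|(W_n)\le\varepsilon+\limsup_n\E|\varphi_1-\varphi_1^2|(Y)\le13\varepsilon .
\]
Since $\varepsilon$ is arbitrary, the left side is zero.

Tightness of the mean measures implies tightness of the laws of $B_n(W_n)$. Let $B$ be a subsequential limit, with characteristic functional $\hat B$. For each $u$ we have $\hat B(u)\in\{0,1\}$ almost surely. The dual of $H$ has a countable weak-$*$ sequentially dense subset, and $\hat B$ is weak-$*$ sequentially continuous. So almost surely $\hat B(u)\in\{0,1\}$ for all $u$ at once. As $t\mapsto\hat B(tu)$ is continuous and equals one at $t=0$, we get $\hat B\equiv1$. Thus $B$ is the point mass at $0$.

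\emph{Part (c).} Let $A$ be the support of $P_1$, and take $Y=W_n$ and $\delta=\delta_n$. Then \eqref{res} holds with $\varepsilon=\varepsilon_n\to0$. We have $b\to\infty$ and $\delta_nn/b\to\infty$. Summability of $\alpha_P$ shows that the first expression in \eqref{typ} has mean $O(\delta_n^{-1}(1/b+b/n))=o(1)$. The second tends to zero in mean as before. The rest of the argument for (b) is unchanged.

\emph{Part (a).} By (b) and passage to subsequences, we may assume that $b$ is constant. Given $\varepsilon'>0$, take the corresponding $\eta\le1$ from Lemma \ref{heat}. Then choose $\delta$ and $A$ as above for $\varepsilon=\varepsilon'\eta$. We claim that for large $n$ we have $\Psi(\varphi_1(y),\varphi_2(y))\le\varepsilon'$ whenever $y\in A^n$ contains each letter $a$ at least $\pi_an/4$ times in its second half and $\osc_\delta\varphi_j(y)\le\eta/2$ for $j=1,2$.

Suppose that this fails along a sequence $y=y_n$. Overwrite the first $\lfloor\delta n/2\rfloor$ letters by repetitions of $0^b1^b\cdots p^b$, and call the result $y'$. For $c\in\Lambda$ with $|c|\le n^{2/3}$, change $o(n)$ letters in the second half to obtain $y^c\in U_\delta(y)$ with $N(y^c)=N(y')+c$. The covariance matrices of the block counts of $y^c$ and $y'$ differ by $o(1)$, and along a subsequence they converge. Hence $\Delta(y^c)/\sqrt n$ converges in law to a centred Gaussian vector $G$, the same for all sequences $c$.

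Identify $\Lambda$ with $\mathbb Z^p$. By Lemma \ref{llt}(i), $\Delta(y^c)$ is $\sqrt n$-regular. In the limit this gives $\dTV(G,G+z)\le C|z|$, so $G$ is nondegenerate. Therefore $\lfloor\sqrt n(z+G)\rfloor-\lfloor\sqrt nz\rfloor$ is $\sqrt n$-regular too. By Lemma \ref{llt}(ii), its total variation distance from $\Delta(y^{\lfloor\sqrt nz\rfloor})$ tends to zero, uniformly for bounded $z$.

Let $\tilde h(z)$ be the value of $h$ at the count vector $N(y')+\lfloor\sqrt nz\rfloor$, or $1$ if this is not a count vector. We have shown that
\[
|\E\tilde h^j(z+G)-\varphi_j(y)\tilde h^j(z)|\le\eta/2+o(1)
\]
uniformly on bounded sets. After a linear change of variables, Lemma \ref{heat} gives a contradiction. This proves the claim.

The claim, \eqref{res}, Markov's inequality and the ergodic theorem give
\[
\limsup_n\E\Psi(\varphi_1,\varphi_2)(W_n)\le C\varepsilon'
\]
with an absolute constant $C$. As in (b), every limit $B$ then almost surely satisfies $\Psi(\hat B(u),\hat B(2u))=0$ for all $u$. So $\chi(t)=\hat B(tu)$ is real, and $\chi(2t)=\chi(t)^4$ wherever $\chi(t)\ne0$. For $t$ near zero this yields $\chi(t)=\chi(2^{-k}t)^{4^k}$ for all $k$. Hence $4^k(1-\chi(2^{-k}t))$ is bounded, and by Fatou's lemma the law has a finite variance $\tau^2$. Letting $k\to\infty$ gives $\chi(t)=e^{-\tau^2t^2/2}$ near zero, and the doubling relation extends this to all $t$.\eop

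\textbf{Proof of Remark \ref{stat}:} Both $P_n$ and $B_n$ are invariant under cyclic rotation of the sample. Averaging $Q_n$ over rotations therefore preserves $\sL_{Q_n}(B_n)$ and does not increase $\db_n(P_n,Q_n)$. So let $Q_n$ be rotation invariant. Consider the stationary Markov chain on $\sZ^n$ that at each step redraws its state from $Q_n$ with probability $\eta/n$, and otherwise rotates it by one place. Its first coordinate is a stationary process with $\alpha(k)\le(1-\eta/n)^k$. The $n$-th marginal of this process is within $\eta$ of $Q_n$ in total variation. Since $\eta$ is arbitrary, robustness against these processes implies robustness against all $Q_n$.\eop

For smooth $S$, put $\hat\gamma_k(y)=\gamma_{|k|}(y,\psi_{\Pe_y})$ and $v(y,b)=\sum_{|k|<b}(1-|k|/b)\hat\gamma_k(y)$. Since $\dBL(\Pe_y,\Pe_{y'})\le\varrho_n(y,y')$, Definition \ref{smooth} implies
\begin{equation}\label{lip}
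|\hat\gamma_k(y)-\hat\gamma_k(y')|+|\theta_k(y)-\theta_k(y')|\le C\varrho_n(y,y'),\qquad k\ge0.
\end{equation}

\begin{lemma}\label{normal}
For every $y\in\sZ^n$ and every block length $b\le n$,
\[
\dBL\Big(\sL^*\big(\sqrt n\,(S(\Pe_{y^*})-S(\Pe_y))\big),\ \mathcal N(0,v(y,b))\Big)\le Cb/\sqrt n .
\]
\end{lemma}

\textbf{Proof:} The blocks are independent, and each entry of a block has law $\Pe_y$. Hence $\E^*\|\int\Phi\,d(\Pe_{y^*}-\Pe_y)\|^2\le Cb/n$, and the remainder in Definition \ref{smooth} contributes $Cb/\sqrt n$. The cut block contributes at most the same amount.

What remains is a sum of $\ell$ independent centred variables $\xi_i$ with $|\xi_i|\le Cb/\sqrt n$ and total variance $\tau^2=(\ell b/n)v(y,b)$. If $\tau>0$, its $L^1$-Wasserstein distance from $\mathcal N(0,\tau^2)$ is at most $\sum_i\E|\xi_i|^3/\tau^2\le Cb/\sqrt n$ \citep{Goldstein}. If $\tau=0$, that distance is zero. Finally $|\tau^2-v(y,b)|\le Cb^2/n$, and
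\begin{equation}\label{gauss}
\dBL(\mathcal N(0,v),\mathcal N(0,v'))\le|\sqrt v-\sqrt{v'}|\le\min\big\{|v-v'|^{1/2},\ |v-v'|/\sqrt{v'}\big\}.
\end{equation}
\eop

\textbf{Proof of Proposition \ref{tol}:} By \eqref{lip}, $|v(y,b)-v(y',b)|\le Cb\varrho_n(y,y')$. Lemma \ref{normal}, \eqref{gauss} and Jensen's inequality give $\Xi_n(\delta)\le C\sqrt{b\delta}+Cb/\sqrt n$.\eop

\subsection{Proofs of Section \ref{s2}}

If $(B_n)$ is valid at $Q$ and $\db(P,Q)\le\delta$, then the triangle inequality, averaged under $Q_n$, gives
\begin{equation}\label{nec}
D(P,Q)\le e_P(\delta).
\end{equation}

\begin{lemma}\label{dist}
For every stationary ergodic $Q$ there are functions $f_n^Q:\sZ^n\to[0,1]$, $1$-Lipschitz for $\varrho_n$, such that $f^Q_n(W_n)\to\db(P,Q)$ in probability under every stationary ergodic $P$.
\end{lemma}

\textbf{Proof:} Let $\Pe_w^{(k)}$ be the empirical law of the $n$ circular blocks of length $k$, and put $f_{n,k}(w)=\db_k(\Pe_w^{(k)},Q_k)$. Coupling blocks with equal starting points shows that $f_{n,k}$ is $1$-Lipschitz. For fixed $k$, the ergodic theorem gives $\Pe^{(k)}_{W_n}\to P_k$ weakly almost surely, so $f_{n,k}(W_n)\to\db_k(P_k,Q_k)$. Choose $k_n\to\infty$ so slowly that $f_n^Q=f_{n,k_n}$ tends to zero in probability under $Q$.

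Under an ergodic coupling of $P$ and $Q$, the distance $\varrho_n$ between the two samples converges to $\E d(Z_1,Z_1')$. With the Lipschitz property this gives the upper bound $\db(P,Q)$. For the lower bound, restrict a coupling of $k_n$-blocks to consecutive windows of length $j$. This gives $f_n^Q\ge(1-j/k_n)f_{n,j}$. Let $n\to\infty$ and take the supremum over $j$.\eop

\textbf{Proof of Theorem \ref{hampel}:} By \eqref{nec}, (i) implies (ii). Assume (ii). By separability, for each $m\ge1$ the class $\sP$ is covered by countably many open $\db$-balls, with centres $P^{m,i}\in\sP$ and radii $r_{m,i}$, such that
\[
Q\in\sP,\quad\db(Q,P^{m,i})\le3r_{m,i}\quad\Longrightarrow\quad D(Q,P^{m,i})\le1/m .
\]
Let $i_m(w)$ be the least $i\le n$ with $f_n^{P^{m,i}}(w)<2r_{m,i}$, or $1$ if there is none. Put $B_{n,m}(w)=J_n(P^{m,i_m(w)})$. In the manner of \citet{Lepski}, let $\hat m$ be the largest $m\le n$ such that
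\[
\dBL(B_{n,m},B_{n,k})\le3/k\qquad\text{for all }k\le m,
\]
and set $B_n=B_{n,\hat m}$.

Fix $P\in\sP$ and $m$. For each $k\le m$ choose $j_k$ with $\db(P,P^{k,j_k})<r_{k,j_k}$. Let $\eta$ be half the smallest of the radii $r_{k,i}$ with $k\le m$ and $i\le j_k$. By Lemma \ref{dist}, with probability tending to one,
\[
|f_n^{P^{k,i}}(w)-\db(P,P^{k,i})|\le r_{k,i}
\]
holds for all these pairs $(k,i)$ and all $w$ with $\varrho_n(w,W_n)\le\eta$. On this event, for large $n$, we have $i_k(w)\le j_k$, and the selected centre is within three radii of $P$. Only finitely many centres can be selected. So for large $n$,
\[
\dBL(B_{n,k}(w),J_n(P))\le\frac3{2k}\qquad\text{for all }k\le m .
\]
Consequently $\hat m\ge m$ and $\dBL(B_n(w),J_n(P))\le3/m+3/(2m)$. Markov's inequality now gives $e_P(\delta)\le5/m+2\delta/\eta$. Let $\delta\to0$ and then $m\to\infty$ to obtain (i).

It remains to verify the statement on separability. A stationary function of an i.i.d.\ sequence can be written as $Z_t=f((U_{t+i})_{i\in\mathbb Z})$ with i.i.d.\ uniform $U_i$. Two such processes are at $\db$-distance at most $\E d(f(U),f'(U))$, and this pseudometric on the maps $f$ is separable. An absolutely regular process is a $\db$-limit of its finite-valued roundings. These are again absolutely regular, and hence are stationary functions of i.i.d.\ sequences by \citet{FO}.\eop

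The lower bounds use patches of outliers, in the spirit of \citet{MY}. Let $\nu_L\ge0$ for $L\ge2$, with $\sum_LL\nu_L<\infty$. For each $s\in\mathbb Z$ and each $L$, place an independent Poisson($\nu_L$) number of patches on $\{s,\dots,s+L-1\}$. Give each patch an independent mark with law $R$ and an independent uniform priority. Take an independent stationary process $(Z_t)$ with law $P$. Replace $Z_t$ by the mark of the patch of highest priority that covers $t$, if there is one, and call the resulting stationary law $Q$. The mean number of patches that cover both $0$ and $k$ is $m_k=\sum_L\nu_L(L-k)_+$.

\begin{lemma}\label{patch}
We have $Q_1=e^{-m_0}P_1+(1-e^{-m_0})R$, $\db(P,Q)\le m_0$ and $\alpha_Q(k)\le\alpha_P(k)+m_k$. If $g_1\ge g_2\ge\dots\to0$ and $\nu_L=(g_{L-1}-g_L)/L$, then
\[
m_0=g_1,\qquad m_k\le g_k,\qquad \sum_{k\ge1}m_k=\frac12\sum_{k\ge1}g_k,\qquad\sum_LL^2\nu_L\ge\sum_{k\ge1}g_k .
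\]
\end{lemma}

\textbf{Proof:} The first two claims follow from the construction. For the third, recompute the values at times $t\ge k$ using only the patches that start after time $0$. They change with probability at most $m_k$, so the covariance of two indicators changes by at most $m_k$. The past and the recomputed future use independent sets of patches. Conditioning on the patches bounds their mixing coefficient by $\alpha_P(k)$. The remaining claims follow from $(L-k)_+\le L1_{\{L>k\}}$, from $\sum_{k\ge1}(L-k)_+=L(L-1)/2$, and from $\sum_L(L-1)(g_{L-1}-g_L)=\sum_{k\ge1}g_k$.\eop

\textbf{Proof of Theorem \ref{nogo}:} Suppose that such a bootstrap exists, and put
\[
\vartheta(x)=S(e^{-x}P_1+(1-e^{-x})R).
\]
Inequality \eqref{nec} uses only the contaminated process $Q$. Together with tightness at $P$, it yields $\delta>0$ and $K<\infty$ such that
\begin{equation}\label{cover}
\liminf_nQ\big(|S_n-S(Q_1)|\le K/\sqrt n\big)>0.9\qquad\text{for }Q\in\sP,\ \db(P,Q)\le\delta .
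\end{equation}
Decrease $\delta$ so that $|\vartheta'|\ge c>0$ on $[0,\delta]$.

Fix $m\ge2$. Put $g_k=\frac12\min(\delta,a_k)1_{\{k<m\}}$, define $\nu_L$ as in Lemma \ref{patch}, and let $V=\sum_LL^2\nu_L$. Note that $\nu_L=0$ for $L>m$. For $0\le s\le1/m$, let $Q^s$ be the patch contamination of $P$ with intensities $\nu_L(1+sL)\le2\nu_L$. By Lemma \ref{patch} and \eqref{rich},
\[
Q^s\in\sP,\qquad\db(P,Q^s)\le\delta,\qquad S(Q_1^s)=\vartheta(g_1+sV),\qquad g_1+sV\le\delta.
\]

A sample of length $n$ involves patches from at most $n+m$ starting points. The Kullback--Leibler divergence of Poisson($\lambda'$) from Poisson($\lambda$) is at most $(\lambda'-\lambda)^2/\lambda$. So the divergence of $Q_n^{s+h}$ from $Q_n^s$ is at most $(n+m)Vh^2$. For $h=(4nV)^{-1/2}$ and $n\ge m$, Pinsker's inequality bounds their total variation distance by $1/2$.

By \eqref{cover} and dominated convergence, the Lebesgue measure of the set of $s\in[0,1/m]$ with $Q^s(|S_n-S(Q^s_1)|\le K/\sqrt n)\le0.8$ tends to zero. For large $n$ we can therefore find $s$ such that $s$ and $s+h$ both lie in $[0,1/m]$ and outside this set. Under $Q^s$, the two corresponding events have probabilities above $0.8$ and $0.3$, so they intersect. Thus $cVh\le2K/\sqrt n$, that is, $V\le16K^2/c^2$. But $V\ge\frac12\sum_{1\le k<m}\min(\delta,a_k)\to\infty$ as $m\to\infty$.\eop

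\subsection{Proofs of Section \ref{s3}}

\textbf{Proof of Theorem \ref{repair}:} Let $P\in\sP(a)$, $\psi=\psi_{P_1}$ and $\gamma_k=\operatorname{Cov}(\psi(Z_0),\psi(Z_k))$. For $|f|\le1$ the standard covariance inequality gives $|\operatorname{Cov}(f(Z_0),f(Z_k))|\le4a_k$. Its version for bounded Hilbert-valued variables \citep[Lemma 2.2]{DP} gives $\E\|\int\Phi\,d(\Pe_{W_n}-P_1)\|^2=O(1/n)$. The central limit theorem for bounded stationary sequences with summable $\alpha$-coefficients \citep{Ibragimov} now shows that
\begin{equation}\label{clt}
J_n(P)\Rightarrow\mathcal N(0,\sigma^2(P)).
\end{equation}

\emph{Part (a).} Let $w$ be any sample, with $(\hat y,\hat b)$ chosen as in \eqref{pen}, and put $r=\varrho_n(W_n,w)$. For each $k$, the variable $\xi_{n,k}=|\hat\gamma_k(W_n)-\gamma_k|$ tends to zero almost surely by the ergodic theorem and the continuity of $\mu\mapsto\psi_\mu$. From \eqref{lip} and from the definition of $\theta_k$ we have the two bounds
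\begin{align*}
|\hat\gamma_k(\hat y)-\gamma_k|&\le C\big(r+\varrho_n(w,\hat y)+\xi_{n,k}\big),\\
|\hat\gamma_k(\hat y)-\gamma_k|&\le C\big(a_k+(\theta_k(\hat y)-4a_k)_+\big).
\end{align*}
Use the smaller one at each lag, and note that $\sum_k\min(|k|/\hat b,1)|\gamma_k|\le C\beta(\hat b)$. This gives
\begin{equation}\label{oracle}
|v(\hat y,\hat b)-\sigma^2(P)|\le C\Big(\omega(r)+\Pi_w(\hat y,\hat b)+\sum_{k\ge0}\min(\xi_{n,k},a_k)\Big).
\end{equation}
The last sum tends to zero in mean by dominated convergence.

For fixed $b$ and large $n$, the pair $(W_n,b)$ is a competitor in the minimisation. So
\[
\Pi_w(\hat y,\hat b)\le\omega(r)+\sum_{k=1}^{b-1}(\theta_k(W_n)-4a_k)_++\beta(b)+1/n .
\]
The empirical law of the pairs at lag $k$ converges in $\dBL$ almost surely. Hence $\limsup_n\theta_k(W_n)\le4a_k$, and the middle term tends to zero in mean. Neither of the two vanishing terms depends on $w$.

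Now let $w$ be random and coupled to $W_n$, with $\E r\le\delta$. Use the concavity of $\omega$, and let first $n$ and then $b$ tend to infinity. We obtain
\[
\limsup_n\ \sup_{\db_n(P_n,Q_n)\le\delta}\E_{Q_n}|v(\hat y,\hat b)-\sigma^2(P)|\le C\omega(\delta).
\]
Since $\hat b\le n^{1/3}$, Lemma \ref{normal}, \eqref{gauss} and \eqref{clt} yield
\[
e_P(\delta)\le C\min\big\{\sqrt{\omega(\delta)},\ \omega(\delta)/\sigma(P)\big\}.
\]
This proves (a), including the case $\sigma(P)=0$.

\emph{Part (b).} Inequality \eqref{oracle} remains true with $\hat y=w$. For fixed $b$ we have $\omega(r)\le br+\beta(b)$. By \eqref{lip},
\[
\Pi_w(w,b)\le Cbr+\sum_{k=1}^{b-1}(\theta_k(W_n)-4a_k)_++\beta(b).
\]
Conclude as in (a), and take the infimum over $b$. This infimum tends to zero with $\delta$.

\emph{Part (c).} Let $Q$ be the patch contamination of $P$ with $R=P_1$ and $g_k=\min(\delta,a_k)$. By Lemma \ref{patch}, we have $Q\in\sP(a)$, $Q_1=P_1$ and $\db(P,Q)\le\delta$.

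Given the patches and their priorities, the values at times $0$ and $k\ge1$ have law $P_1$, and are either identical or independent. They are identical if exactly one patch meets $\{0,k\}$ and it covers both points. That event has probability at least $m_ke^{-2\delta}$. For $\delta\le a_1$ we therefore have
\[
\sigma^2(Q)-\sigma^2(P)\ge2e^{-2}\sigma^2(P)\sum_{k\ge1}m_k\ge\tfrac12e^{-2}\sigma^2(P)\,\omega(\delta).
\]
By \eqref{nec} and \eqref{clt}, using the test function $\frac12\cos$,
\[
e_P(\delta)\ge D(P,Q)\ge\tfrac12\big(e^{-\sigma^2(P)/2}-e^{-\sigma^2(Q)/2}\big)\ge c\min(1,\omega(\delta)).
\]
\eop

\textbf{Proof of Corollary \ref{iff}:} Sufficiency is Theorem \ref{repair}(a). Suppose that $\sum_ka_k=\infty$, and let $P$ be i.i.d.\ with marginal $\mu$. Then $\sP(a)$ contains every stationary process satisfying \eqref{rich}, and $J_n(P)$ is tight by the argument for \eqref{clt}. By Definition \ref{smooth}, the function $t\mapsto S(\mu_t)$ with $\mu_t=(1-t)\mu+tR$ has the continuous derivative $\int\psi_{\mu_t}\,d(R-\mu)$. As $\psi_\mu$ is not constant, this is nonzero at $t=0$ for a suitable point mass $R$. Theorem \ref{nogo} applies.\eop

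\end{document}
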